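# Global jump filters with a fixed cut-off ratio: minimax rate and asymptotic mixed normality

Claude

*Autonomous unpublished manuscript*

*Summary.* The global realized volatility of Inatsugu and Yoshida estimates integrated volatility after discarding the largest fraction $\alpha$ of $n$ normalized increments. For fixed $\alpha$ and $O(n^\xi)$ jumps with $\xi<1/2$, their results give the rate $n^{-\beta}$ for $\beta<\min\{1/4,1/2-\xi\}$, and no limit law. We normalize the increments by a backward, capped local estimator and obtain the rate $n^{-1/2}$ under the same conditions on the process. If the volatility is continuous and $\lambda_n=O(n^\xi)$ increments contain jumps, with $\xi<1$, the error is $O(n^{-1/2}+\lambda_n/n)$ in every $L^p$. This is the minimax rate, with no logarithmic loss. For Itô volatility, the estimator and its Winsorized version are asymptotically mixed normal whenever the number of jumps is $o_P(\sqrt n)$. No estimator has a limit law unaffected by $\epsilon\sqrt n$ jumps, and no efficient estimator covers the whole range $o(\sqrt n)$.

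## 1 Introduction

On a filtered probability space $(\Omega,\mathcal F,\mathbb F,P)$ carrying a standard $\mathbb F$-Wiener process $w$, let
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dw_s+J_t\qquad(t\in[0,T]).$$
Here $b$ and $\sigma$ are càdlàg and adapted, and $J$ is an adapted step process. Its jumps may have any size, may cluster, and may depend on $w$ and $\sigma$. The process is observed at the times $t_j=jh$, $h=T/n$, and the target is
$$\Theta=\int_0^T\sigma_t^2\,dt .$$
Write $\Delta_jX=X_{t_j}-X_{t_{j-1}}$ and $\Lambda_n=\#\{j\le n:\Delta_jJ\ne0\}$. To model a high jump intensity, we let $J$ depend on $n$, so that $\Lambda_n$ may diverge.

Standard jump-robust estimators of $\Theta$ include bipower variation (Barndorff-Nielsen and Shephard [4]), nearest neighbor truncation (Andersen et al. [1]), thresholding (Mancini [15]) and quantile-based realized variance (Christensen et al. [6]). Their limit theory keeps the jump process fixed as $n$ grows. Jacod and Reiss [13] found minimax rates over classes defined by the activity of the jumps. More recently, Eguchi and Masuda [8] proved mixed normality of robustified quasi-likelihood estimators in parametric volatility models, and González Cázares and Jaramillo [9] estimated a constant scale from order statistics.

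The closest work is that of Inatsugu and Yoshida [11], which builds on their global filter [10]. They divide each increment by a spot volatility estimate, then remove or Winsorize the top fraction $\alpha$. This yields the global realized volatility (GRV) and its Winsorized version (WGRV). Suppose that $X$ and $\sigma$ jump in $O(n^\xi)$ sampling intervals, with $\xi<1/2$. For fixed $\alpha$, Section 4 of [11] bounds the $L^p$ error of both estimators by
$$O(n^{-\beta}),\qquad\beta<\min\{\gamma_0,\tfrac12-\xi\},\tag{1.1}$$
where $n^{-\gamma_0}$ is the accuracy of the spot estimator. For non-constant volatility, their spot estimators have $\gamma_0\le1/4$. They obtain the rate $n^{-1/2}$ and a limit law only for a ratio $\alpha_n\to0$.

We show that neither term in the minimum in (1.1) is intrinsic to a fixed $\alpha$. We keep the global filter of [11], choose a particular spot estimator, and adjust the normalizing constants for its window length. The results are as follows.

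- Under the conditions of [11] on $X$, the error is $O(n^{-1/2})$ for every $\xi<1/2$. For $1/2\le\xi<1$ it is $O(n^{\xi-1+\epsilon})$, with $\epsilon>0$ as small as we wish.
- If $\sigma$ is continuous and $\Lambda_n$ is of order $\lambda_n=O(n^\xi)$, $\xi<1$, the error is $O(n^{-1/2}+\lambda_n/n)$. No estimator has a better rate. Ours needs only an upper bound on $\xi$, not $\lambda_n$ itself.
- If $\sigma$ is an Itô process with finitely many jumps added, both estimators satisfy a centered stable central limit theorem whenever $\Lambda_n=o_P(\sqrt n)$. This condition is sharp.

A deterministic threshold $n^{-1/2+\epsilon}$ reaches the second rate up to a factor $n^{2\epsilon}$. We prove that some loss is unavoidable for every estimator that is asymptotically equivalent to the realized variance in the absence of jumps: each one fails to be $\sqrt n$-consistent under some sequence of $o(\sqrt n)$ jumps. This applies to such threshold estimators and to the filter of [11] with $\alpha_n\to0$.

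Section 2 defines the estimators, and Section 3 studies the spot estimator. Section 4 proves the rate and Section 5 the limit theorem. Section 6 gives the lower bounds, which already hold for constant volatility.

We close with a comment on the method. The errors of the spot estimators are bounded one at a time in [11], whereas we sum them first and use cancellation. That such errors can cancel is known from Jacod and Rosenbaum [14] and from Todorov and Tauchen [17]. The latter treat the empirical distribution of normalized increments at rates arbitrarily close to $\sqrt n$, for a fixed jump process. Exact finite-window constants are used in [6], and the sign symmetry of Section 5 is used in [3]. Here we must reach the exact order $n^{-1/2}$ for discontinuous functions of the data when $\sigma$ is only Hölder continuous in $L^p$ between its jumps. We must also limit the cost of each jump of $X$ to $O(1/n)$, even inside a cluster.

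## 2 The estimators

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables. For $y\ge0$ and $a>0$, put
$$f_0(y,a)=1_{\{y\le a\}},\quad f_1(y,a)=y1_{\{y\le a\}},\quad f_2(y,a)=y\wedge a,\qquad F_i(a)=Ef_i(Z^2,a).$$
The function $f_i$ is homogeneous of degree $d=\min\{i,1\}$. As in [11], define $c(\alpha)$ by $F_0(c(\alpha))=1-\alpha$, and set $q(\alpha)=F_1(c(\alpha))$ and $\mathsf w(\alpha)=F_2(c(\alpha))$. We fix $\alpha,\alpha_0\in(0,1)$ and write $c=c(\alpha)$, $c_0=c(\alpha_0)$, $q_0=q(\alpha_0)$.

For $y\in[0,\infty)^l$ with order statistics $y_{(1)}\le\dots\le y_{(l)}$, define the trimmed mean
$$\mathbb L(y)=\frac1{q_0l}\sum_{k=1}^{l_0}y_{(k)},\qquad l_0=\lfloor(1-\alpha_0)l\rfloor .$$
Let $Y_j=h^{-1}|\Delta_jX|^2$ and $Y_I=(Y_k)_{k\in I}$. Choose integers $\kappa=\kappa_n\asymp n^\gamma$ with $0<\gamma\le1/2$, and a random variable $M_n\ge1$, called the *cap*. For $\kappa<j\le n$, set
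$$I_j=\{j-\kappa,\dots,j-1\},\qquad L_j=\mathbb L(Y_{I_j}),\qquad S_j=(L_j\wedge M_n)\vee n^{-1}.$$
For $j\le\kappa$, set $S_j=S_{\kappa+1}$. Thus $L_j$ is a one-sided version of the local-global realized volatility of [11]. The cap prevents a run of jumps from being taken for very high volatility. It may be deterministic, or it may be the data-driven choice
$$\widehat M_n=n\wedge\Big(1+4\max_I\mathbb L(Y_I)\Big),\tag{2.1}$$
where $I$ runs over all blocks of $\lfloor n^{\gamma_1}\rfloor$ consecutive indices and $\gamma_1\in(1/2,1)$.

Let $\hat\tau_n$ be the $\lfloor(1-\alpha)n\rfloor$-th smallest of the ratios $Y_j/S_j$, and let $K_j=1_{\{|\Delta_jX|\le n^{-1/4}\}}$. The GRV and WGRV are
$$\mathbb V_n=\frac h{q_n}\sum_{j=1}^nY_j1_{\{Y_j<\hat\tau_nS_j\}}K_j,\qquad
\mathbb W_n=\frac h{\mathsf w_n}\sum_{j=1}^n(Y_j\wedge\hat\tau_nS_j)K_j.\tag{2.2}$$
To define the constants, put $R=\mathbb L(Z_1^2,\dots,Z_\kappa^2)$ and $F_{i,n}(\tau)=EF_i(\tau R)$, and let
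$$F_{0,n}(c_n)=1-\alpha,\qquad q_n=F_{1,n}(c_n),\qquad\mathsf w_n=F_{2,n}(c_n).$$
These numbers depend only on $(\alpha,\alpha_0,\kappa)$. With $q(\alpha)$ and $\mathsf w(\alpha)$ in place of $q_n$ and $\mathsf w_n$, (2.2) is the definition of [11] applied to the spot estimator $S_j$. Our rate theorem covers that version too.

## 3 The backward local filter

In Sections 3 and 4 all processes may depend on $n$. A random variable is $\mathcal O(\varepsilon_n)$ if its $L^p$ norm is $O(\varepsilon_n)$ for every $p<\infty$, uniformly in any indices or parameters it carries. An event is *negligible* if its probability is $O(n^{-L})$ for every $L$.

By Hölder's inequality, $\mathcal O$-orders multiply, and a negligible event can be ignored when the variables concerned are $\mathcal O(n^C)$ for some $C$. The maximum of $m$ variables that are $\mathcal O(1)$ is $\mathcal O(m^\epsilon)$ for every $\epsilon>0$.

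We assume that $\sigma$ has finitely many jumps. Put $\tilde\sigma_t=\sigma_t-\sum_{0<s\le t}\Delta\sigma_s$, and let $\Lambda_n^\sigma$ be the number of intervals $(t_{j-1},t_j]$ in which $\sigma$ jumps.

**[A1]** The variables $\sigma_t$, $\sigma_t^{-1}$, $b_t$ and $(\tilde\sigma_t-\tilde\sigma_s)/|t-s|^{1/2}$ are $\mathcal O(1)$, uniformly in $s\ne t$.

**[A2]** $\Lambda_n=\mathcal O(\lambda_n)$ and $\Lambda_n^\sigma=\mathcal O(\lambda_n^\sigma)$ for some numbers $\lambda_n,\lambda_n^\sigma\ge0$.

Condition [A1] is [G1] of [11]. Condition [G3] of [11] implies [A2] with $\lambda_n=\lambda_n^\sigma=n^\xi$.

### 3.1 Lemmas on trimmed means

Put $\iota(y)=(y\wedge c_0-\mathsf w(\alpha_0))/q_0$, so that $E\iota(Z^2)=0$.

**Lemma 3.1.** *Let $l\asymp n^{\gamma'}$ with $0<\gamma'<1$, let $y=(Z_1^2,\dots,Z_l^2)$, and let $A$ index the $l_0$ smallest coordinates of $y$.*

*(a) $y_{(l_0)}=c_0+\mathcal O(l^{-1/2})$, and $A$ differs from $\{k:y_k\le c_0\}$ in $\mathcal O(l^{1/2})$ indices.*

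*(b) $\mathbb L(y)=1+l^{-1}\sum_k\iota(y_k)+\mathcal O(l^{-1})$.*

*(c) There is $\nu=\mathcal O(1)$ such that, for all $x\ge0$, every interval of length $x$ contains at most $\nu(lx+l^{1/4})$ of the $|Z_k|$.*

*Proof.* (a) Hoeffding's inequality gives $P[|y_{(l_0)}-c_0|>x]\le Ce^{-lx^2/C}$ for $x\le c_0/2$. Since also $y_{(l_0)}\le(\alpha_0l)^{-1}\sum_ky_k$, the first claim follows. The two index sets are nested, so they differ in $|\#\{k:y_k\le c_0\}-l_0|=\mathcal O(l^{1/2})$ indices.

(b) The concave function $G(a)=\sum_k(y_k\wedge a)-(l-l_0)a$ attains its maximum $q_0l\,\mathbb L(y)$ at $y_{(l_0)}$. Hence
$$0\le q_0l\,\mathbb L(y)-G(c_0)\le|y_{(l_0)}-c_0|\,\big|\#\{k:y_k\le c_0\}-l_0\big|=\mathcal O(1).$$
Now use $\mathsf w(\alpha_0)=q_0+\alpha_0c_0$.

(c) The distribution function of $|Z|$ is 1-Lipschitz, so it suffices to treat uniform variables on $[0,1]$. Cover $[0,1]$ by $\lceil l^{3/4}\rceil$ cells of length $l^{-3/4}$. For $u\ge e^2$, Chernoff's bound shows that a cell holds more than $ul^{1/4}$ points with probability at most $\exp(-ul^{1/4})$. The largest cell count is therefore $\mathcal O(l^{1/4})$. An interval of length $x$ meets at most $l^{3/4}x+2$ cells. ∎

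**Lemma 3.2.** *Let $C_0=2/(\alpha_0q_0)$. If $y,y'\in[0,\infty)^l$ differ in $N\le\alpha_0l/2$ coordinates, then*
$$|\mathbb L(y')-\mathbb L(y)|\le C_0\,\frac Nl\cdot\frac1l\sum_ky_k .$$

*Proof.* For $k\le l_0$ we have $y_{(k-N)}\le y'_{(k)}\le y_{(k+N)}$, with the convention $y_{(k)}=0$ for $k\le0$. Summation gives $q_0l\,|\mathbb L(y')-\mathbb L(y)|\le Ny_{(l_0+N)}$. At least $\alpha_0l/2$ coordinates of $y$ are greater than or equal to $y_{(l_0+N)}$, which gives the bound. ∎

### 3.2 Expansion of the local estimator

Put $\tilde X=X-J$, $\tilde Y_k=h^{-1}|\Delta_k\tilde X|^2$, $W_k=h^{-1/2}\Delta_kw$ and $v_k=\sigma_{t_{k-1}}^2$. For adapted processes $H$ (continuous) and $H'$ (càdlàg), let
$$\varrho_k(H,H')=h^{-1/2}\Big\{\int_{t_{k-1}}^{t_k}(H_t-H_{t_{k-1}})\,dw_t+\int_{t_{k-1}}^{t_k}H'_t\,dt\Big\}.$$
Several such linear functionals of $(H,H')$ will appear. When the argument is omitted, it is $(\tilde\sigma,b)$. Under [A1], $\varrho_k=\mathcal O(h^{1/2})$. If $\sigma$ has no jump in $(t_{k-1},t_k]$, then
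$$h^{-1/2}\Delta_k\tilde X=\sigma_{t_{k-1}}W_k+\varrho_k.\tag{3.1}$$
We also use Kolmogorov's chaining bound. If $p>2$ and $\|H_t-H_{t'}\|_p\le|t-t'|^{1/2}$ on $[s,s+x]$, then
$$\Big\|\sup_{s\le t\le s+x}|H_t-H_s|\Big\|_p\le C_px^{1/2}.\tag{3.2}$$

**Lemma 3.3.** *Assume [A1]. Let $l\asymp n^{\gamma'}$ with $0<\gamma'<1$, and put $\epsilon_0=1/(8C_0)$. Outside a negligible event the following holds. If $I=\{m+1,\dots,m+l\}$, if $\sigma$ has no jump in $(t_m,t_{m+l}]$, and if $N=\#\{k\in I:\Delta_kJ\ne0\}\le\epsilon_0l$, then for all $t\in[t_m,t_{m+l}]$,*
$$|\mathbb L(Y_I)-\mathbb L(\tilde Y_I)|\le2C_0\sigma_t^2N/l,\qquad|\mathbb L(Y_I)/\sigma_t^2-1|\le1/2 .$$

*Proof.* On such a block, (3.1) and (3.2) show that $\tilde Y_k/\sigma_{t_m}^2-W_k^2$ and $\sup_t|\sigma_t/\sigma_{t_m}-1|$ are $\mathcal O((lh)^{1/2})$. Both $\mathbb L$ and the arithmetic mean are Lipschitz for the norm $l^{-1}\sum_k|y_k|$. By Lemma 3.1(b), Markov's inequality and a union bound, their values at $\tilde Y_I$ lie in $[\frac34\sigma_t^2,\frac54\sigma_t^2]$ for all such $I$ and $t$, outside a negligible event. Apply Lemma 3.2. ∎

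For $j>\kappa$, let $s_j=t_{j-\kappa-1}$ be the left end of the window, and let $\mathcal C_j$ be the event that $\sigma$ has no jump in $(s_j,t_{j-1}]$. Put
$$u_j=\sigma_{s_j}^2,\qquad\tilde L_j=\mathbb L(\tilde Y_{I_j}),\qquad R_j=\mathbb L\big((W_k^2)_{k\in I_j}\big).$$
Then $R_j$ has the law of $R$ and is independent of $\mathcal F_{s_j}$. Let $A_j\subset I_j$ be the set of indices retained in $R_j$, and define
$$D_j(H,H')=\frac2{q_0\kappa}\sum_{k\in A_j}\big\{W_k^2(H_{t_{k-1}}-H_{t_{j-1}})+W_k\varrho_k(H,H')\big\}.$$
Under [A1], $D_j=\mathcal O((\kappa h)^{1/2})$. Remainders will be measured by
$$e_n=\kappa h+h^{1/2}\kappa^{-1/4}+h^{3/5}.$$
This is $O(n^{-1/2})$, and it is $o(n^{-1/2})$ if $\gamma<1/2$.

**Lemma 3.4.** *Under [A1], $1_{\mathcal C_j}\big(\tilde L_j/v_j-R_j-\sigma_{s_j}^{-1}D_j\big)=\mathcal O(e_n)$.*

*Proof.* Put
$$\theta_k=\frac{\tilde\sigma_{t_{k-1}}-\tilde\sigma_{s_j}}{\sigma_{s_j}},\qquad x_k=(1+\theta_k)W_k+\frac{\varrho_k}{\sigma_{s_j}},\qquad\delta=\max_{j-\kappa\le k\le j}\Big(|\theta_k|+\Big|\frac{\varrho_k}{\sigma_{s_j}}\Big|\Big).$$
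Then $\delta=\mathcal O((\kappa h)^{1/2})$, so we may assume $\delta\le1/2$. Moreover $|x_k-W_k|\le\delta(1+|W_k|)$, and on $\mathcal C_j$,
$$\tilde L_j/v_j=(1+\theta_j)^{-2}\,\mathbb L\big((x_k^2)_{k\in I_j}\big).\tag{3.3}$$

Let $A'$ be the set of indices retained in this trimmed mean, and let $z=\max_{k\in A_j}|W_k|=\mathcal O(1)$. Pair each $k\in A_j\setminus A'$ with a different $k'\in A'\setminus A_j$. For such a pair, $|W_k|\le z\le|W_{k'}|$ and $|x_{k'}|\le|x_k|$. It follows that
$$(1-\delta)(|W_{k'}|-|W_k|)\le2\delta(1+|W_k|).$$
Thus $|W_k|$ and $|W_{k'}|$ lie within $4\delta(1+z)$ of $z$, and $0\le x_k^2-x_{k'}^2\le C\delta(1+z)^2$. By Lemma 3.1(c), there are at most $\nu\{8\kappa\delta(1+z)+\kappa^{1/4}\}$ pairs. Therefore
$$\mathbb L\big((x_k^2)_{k\in I_j}\big)=\frac1{q_0\kappa}\sum_{k\in A_j}x_k^2+\mathcal O(\kappa h+h^{1/2}\kappa^{-1/4}).$$
To finish, insert $x_k^2=W_k^2+2W_k^2\theta_k+2W_k\varrho_k/\sigma_{s_j}+\mathcal O(\kappa h)$ and $(1+\theta_j)^{-2}=1-2\theta_j+\mathcal O(\kappa h)$ into (3.3). ∎

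### 3.3 Summation over the windows

Let $d\in\{0,1\}$, and let $g$ range over a bounded subset of $C_b^2(\mathbb R)$. Put $\hat g_j=g(R_j)-Eg(R)$ and
$$\bar D_j(H)=\frac2\kappa\sum_{k\in I_j}(H_{t_{k-1}}-H_{t_{j-1}}),$$
$$\Psi_j(H,H')=2d\,(H_{t_{j-1}}-H_{s_j})\hat g_j+g'(R_j)D_j(H,H')-g'(1)\bar D_j(H).$$
The functional $\Psi_j$ collects the interaction between the sampling error and the movement of the coefficients. Define the seminorm
$$[H,H']_{j,p}=\sup_{s_j\le s<t\le t_j}\frac{\|H_t-H_s\|_p}{(t-s)^{1/2}}+\sup_{s_j\le t\le t_j}\|H'_t\|_p .$$

**Lemma 3.5.** *For $p\ge2$, $\|\Psi_j(H,H')\|_p\le C_ph^{1/2}[H,H']_{j,2p}$.*

*Proof.* Normalize the seminorm to be at most 1. In $L^{2p}$, the oscillation of $H$ on the window is $O((\kappa h)^{1/2})$ by (3.2), and $\varrho_k(H,H')$ is $O(h^{1/2})$. The variables $\hat g_j$ and $g'(R_j)-g'(1)$ are $\mathcal O(\kappa^{-1/2})$. By Hölder's inequality, it only remains to bound
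$$\frac1\kappa\sum_{k\in I_j}\big(q_0^{-1}W_k^21_{\{k\in A_j\}}-1\big)(H_{t_{k-1}}-H_{t_{j-1}}).$$
By Lemma 3.1(a), replacing the first factor by $\chi_k=q_0^{-1}W_k^21_{\{W_k^2\le c_0\}}-1$ costs $\mathcal O(\kappa^{-1/2})$ times the oscillation of $H$. The new sum equals
$$\frac1\kappa\sum_{k\in I_j}\chi_k(H_{t_{k-1}}-H_{s_j})-(H_{t_{j-1}}-H_{s_j})\frac1\kappa\sum_{k\in I_j}\chi_k .$$
Each $\chi_k$ is bounded, centered and independent of $\mathcal F_{t_{k-1}}$. By Burkholder's inequality, both terms are $O(h^{1/2})$ in $L^p$. ∎

We shall use the following estimate twice. Suppose that $\zeta_j=\mathcal O(\varepsilon_n)$ is $\mathcal F_{t_{j-1}}$-measurable and that $E[\zeta_j|\mathcal F_{s_j}]=0$. Then
$$\frac1n\sum_{j>\kappa}\zeta_j=\mathcal O\big(\varepsilon_n(\kappa/n)^{1/2}\big).\tag{3.4}$$
Indeed, the terms in each residue class modulo $\kappa$ are martingale differences.

Put $\bar u_k=\kappa^{-1}\sum_{j:\,k\in I_j}u_j^d$. This variable is $\mathcal F_{t_{k-1}}$-measurable. For $\kappa\le k\le n-\kappa$ it is the average of $v_{k-\kappa+1}^d,\dots,v_k^d$.

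**Lemma 3.6.** *Under [A1] and [A2], for every $\epsilon>0$,*
$$\frac1n\sum_{j>\kappa}1_{\mathcal C_j}v_j^d\big\{g(\tilde L_j/v_j)-Eg(R)\big\}=\frac{g'(1)}n\sum_k\bar u_k\iota(W_k^2)+\frac1n\sum_{j>\kappa}u_j^d\sigma_{s_j}^{-1}\Psi_j+\mathcal O\big(e_n+n^{\epsilon-1}\kappa\lambda_n^\sigma\big).$$

*Proof.* On $\mathcal C_j$ we have $v_j^d=u_j^d\{1+2d(\tilde\sigma_{t_{j-1}}-\tilde\sigma_{s_j})/\sigma_{s_j}\}+\mathcal O(\kappa h)$. By Lemma 3.4 and Taylor's formula, the $j$-th summand on the left is
$$1_{\mathcal C_j}u_j^d\big\{\hat g_j+g'(1)\sigma_{s_j}^{-1}\bar D_j+\sigma_{s_j}^{-1}\Psi_j\big\}+\mathcal O(e_n).$$
The event $\mathcal C_j$ fails for at most $\kappa\Lambda_n^\sigma$ indices. In an average of $\mathcal O(1)$ terms, we may therefore insert or delete $1_{\mathcal C_j}$ at a cost $\mathcal O(n^{\epsilon-1}\kappa\lambda_n^\sigma)$.

By Lemma 3.1(b), the variable $\hat g_j-g'(1)\kappa^{-1}\sum_{k\in I_j}\iota(W_k^2)$ is $\mathcal O(\kappa^{-1})$. It is centered and independent of $\mathcal F_{s_j}$. Hence (3.4) gives
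$$\frac1n\sum_{j>\kappa}u_j^d\hat g_j=\frac{g'(1)}n\sum_k\bar u_k\iota(W_k^2)+\mathcal O\big((n\kappa)^{-1/2}\big).$$

It remains to treat the terms with $\bar D_j$. Let $\psi_0(v)=\log v$ and $\psi_1(v)=v$. On $\mathcal C_j$, Taylor's formula gives
$$u_j^d\sigma_{s_j}^{-1}\bar D_j=\frac1\kappa\sum_{m=1}^\kappa\{\psi_d(v_{j-m})-\psi_d(v_j)\}+\mathcal O(\kappa h).$$
For fixed $m$, the sum over $j>\kappa$ telescopes to $2m$ terms, each $\mathcal O(1)$. The total contribution is therefore $\mathcal O(\kappa h+n^{\epsilon-1}\kappa\lambda_n^\sigma)$. ∎

## 4 Rate of convergence with a fixed cut-off ratio

The cap need not be adapted. We only require the following.

**[A3]** $M_n=\mathcal O(m_n)$ for some numbers $m_n\in[1,n]$, and $\{M_n<2\max_jv_j\}$ is negligible.

**Lemma 4.1.** *Assume [A1] and [A2].*

*(a) For any $\epsilon\in(0,1)$, the cap $M_n=n^\epsilon$ satisfies [A3] with $m_n=n^\epsilon$.*

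*(b) If $\sigma$ is continuous and $\lambda_n=O(n^\xi)$ with $\xi<\gamma_1$, then $\widehat M_n$ satisfies [A3] with $m_n=1$.*

*Proof.* Part (a) holds because $\max_jv_j=\mathcal O(n^{\epsilon/2})$. In (b), Lemma 3.3 applies to every block in (2.1), outside a negligible event. It gives $2\sup_t\sigma_t^2\le4\max_I\mathbb L(Y_I)\le6\sup_t\sigma_t^2$. Finally, $\sup_t\sigma_t^2=\mathcal O(1)$ by (3.2), and $\widehat M_n\le n$ always. ∎

### 4.1 Filtering at a deterministic level

Throughout this subsection, $\tau$ ranges over $[c/2,2c]$.

**Lemma 4.2.** *Uniformly in $\tau$, $F_{i,n}(\tau)=F_i(\tau)+O(\kappa^{-1})$ and $F'_{i,n}(\tau)\to F'_i(\tau)$. Consequently $c_n-c$, $q_n-q(\alpha)$ and $\mathsf w_n-\mathsf w(\alpha)$ are $O(\kappa^{-1})$.*

*Proof.* By Lemma 3.1(b), $R=1+\mathcal O(\kappa^{-1/2})$ and $ER=1+O(\kappa^{-1})$. Since $F_i$ is bounded and smooth on $(0,\infty)$, Taylor's formula gives the first claim. For the second, note that $aF_i'(a)$ is bounded and continuous and that $\tau F_{i,n}'(\tau)=E[\tau RF_i'(\tau R)]$. The last claims follow because $F_0'>0$. ∎

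Write $E_{j-1}$ for conditional expectation given $\mathcal F_{t_{j-1}}$, and put $U_j=W_j+\varrho_j/\sigma_{t_{j-1}}$. We need the conditional mean of a discontinuous function of $U_j$.

Let $a$ be $\mathcal F_{t_{j-1}}$-measurable with values in $[c/4,3c]$. The function $\varphi(x)=f_i(x^2,a)$ is even, and its supremum and total variation are uniformly bounded. Let $\phi_s$ be the $N(0,s)$ density, and put
$$\varphi_s=\varphi*\phi_{1-s},\qquad t(s)=t_{j-1}+sh,\qquad B_s=h^{-1/2}(w_{t(s)}-w_{t_{j-1}}),\qquad s_*=1-h^{1/4}.$$
Define
$$\beta_j(H,H')=E_{j-1}\int_0^{s_*}\Big\{\varphi_s''(B_s)(H_{t(s)}-H_{t_{j-1}})+h^{1/2}\varphi_s'(B_s)H'_{t(s)}\Big\}ds .$$

**Lemma 4.3.** *For $p\ge2$ and $j>\kappa$, $\|\beta_j(H,H')\|_p\le Ch^{1/2}[H,H']_{j,p}$. Under [A1],*
$$E_{j-1}f_i(U_j^2,a)=F_i(a)+\sigma_{t_{j-1}}^{-1}\beta_j+\mathcal O(h^{3/5}).$$

*Proof.* We have $\varphi_s'(x)=\int\phi_{1-s}(x-y)\,d\varphi(y)$ and $\varphi_s''(x)=\int\phi'_{1-s}(x-y)\,d\varphi(y)$. The density of $B_s$ is at most $s^{-1/2}$. By Minkowski's inequality, the conditional $L^2$ norms of $\varphi_s'(B_s)$ and $\varphi_s''(B_s)$ are at most $Cs^{-1/4}(1-s)^{-3/4}$. This is integrable on $(0,1)$, so the conditional Cauchy–Schwarz inequality gives the first claim.

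For the second, write $U_j=B_1+V_1$, where
$$V_s=\sigma_{t_{j-1}}^{-1}\Big\{\int_0^s(\tilde\sigma_{t(r)}-\tilde\sigma_{t_{j-1}})\,dB_r+h^{1/2}\int_0^sb_{t(r)}\,dr\Big\}.$$
Then $V_{s_*}=\mathcal O(h^{1/2})$ and $V_1-V_{s_*}=\mathcal O(h^{5/8})$. The variable $U'=B_1+V_{s_*}$ has conditional density
$$x\mapsto E_{j-1}\phi_{1-s_*}(x-B_{s_*}-V_{s_*})\le\phi_1(x)+Ch^{-1/4}E_{j-1}|V_{s_*}|,$$
whose supremum is $\mathcal O(1)$. The event $\{|U_j-U'|>h^{3/5}\}$ is negligible. Hence
$$E_{j-1}|\varphi(U_j)-\varphi(U')|\le\int E_{j-1}1_{\{|U'-y|\le h^{3/5}\}}\,|d\varphi|(y)+\mathcal O(h)=\mathcal O(h^{3/5}).$$
Integrate out $B_1-B_{s_*}$ and use $\|\varphi_{s_*}''\|_\infty\le Ch^{-1/4}$. This gives
$$E_{j-1}\varphi(U')=E_{j-1}\varphi_{s_*}(B_{s_*}+V_{s_*})=F_i(a)+E_{j-1}[\varphi_{s_*}'(B_{s_*})V_{s_*}]+\mathcal O(h^{3/4}).$$
On $[0,s_*]$, the process $\varphi_s'(B_s)$ is a bounded martingale with differential $\varphi_s''(B_s)\,dB_s$. By Itô's product rule, the last expectation equals $\sigma_{t_{j-1}}^{-1}\beta_j$. ∎

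For $i=0,1,2$, define the nondecreasing random functions
$$\mathbb S_n^i(\tau)=\frac1n\sum_{j=1}^nf_i(Y_j,\tau S_j)K_j^d,$$
where $K_j^0=1$. Put $\bar\Theta=\Theta/T$. Fix $\epsilon>0$, and measure the cost of the jumps by
$$\pi_n=\frac{m_n}n\big(\lambda_n+n^\epsilon\kappa\lambda_n^\sigma\big).$$
Let $N_j=\#\{k\in I_j:\Delta_kJ\ne0\}$, and define the $\mathcal F_{t_{j-1}}$-measurable event
$$\mathcal G_j=\mathcal C_j\cap\{N_j\le\epsilon_0\kappa\}\cap\{|L_j/v_j-1|\le1/2\}.$$
Set $a_j=\tau L_j/v_j$ on $\mathcal G_j$, and $a_j=\tau$ otherwise. From now on, $\beta_j$ is formed with $a=a_j$. The functional $\Psi_j$ is formed with a function $g$ that equals $F_i(\tau\,\cdot)$ on $[1/2,3/2]$ and is bounded in $C_b^2(\mathbb R)$ uniformly in $\tau$.

**Lemma 4.4.** *Under [A1]–[A3],*
$$\mathbb S_n^i(\tau)-F_{i,n}(\tau)\bar\Theta^d=\Phi_1+\Phi_2+\Phi_3+\Phi_4+\mathcal O(e_n+\pi_n),$$
*where*
$$\Phi_1=\frac1n\sum_{j>\kappa}v_j^d\big\{f_i(U_j^2,a_j)-E_{j-1}f_i(U_j^2,a_j)\big\},\qquad\Phi_2=\frac{\tau F_i'(\tau)}n\sum_k\bar u_k\iota(W_k^2),$$
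$$\Phi_3=\frac1n\sum_{j>\kappa}\big(v_j^d\sigma_{t_{j-1}}^{-1}\beta_j+u_j^d\sigma_{s_j}^{-1}\Psi_j\big),\qquad\Phi_4=F_{i,n}(\tau)\Big(\frac1n\sum_{j=1}^nv_j^d-\bar\Theta^d\Big).$$
*In particular, $\mathbb S_n^i(\tau)-F_{i,n}(\tau)\bar\Theta^d=\mathcal O(n^{-1/2}+\pi_n)$.*

*Proof.* (I) Since $\mathbb S_n^i\le Cn^{1/2}$, negligible events can be discarded. We may thus assume that $2/n\le v_j\le M_n/2$ for all $j$, that $K_j=1$ whenever $\Delta_jJ=0$, and that the conclusion of Lemma 3.3 holds with $l=\kappa$. Each increment belongs to at most $\kappa$ windows, so
$$\sum_jN_j\le\kappa\Lambda_n,\qquad\#\{j>\kappa:\mathcal G_j\text{ fails}\}\le\kappa\Lambda_n^\sigma+\Lambda_n/\epsilon_0.\tag{4.1}$$

On $\mathcal G_j$ we have $S_j=L_j$. If in addition $\Delta_jJ=0$ and $\sigma$ has no jump in $(t_{j-1},t_j]$, then
$$f_i(Y_j,\tau S_j)K_j^d=v_j^df_i(U_j^2,a_j).$$
For every other $j>\kappa$, both sides are at most $CM_n$. For $j\le\kappa$, the left side is at most $1+\tilde Y_j$ if $\Delta_jJ=0$, and at most $CM_n$ otherwise. By (4.1),
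$$\mathbb S_n^i(\tau)=\frac1n\sum_{j>\kappa}v_j^df_i(U_j^2,a_j)+\mathcal O(e_n+\pi_n).\tag{4.2}$$

(II) On $\mathcal G_j$ we have $F_i(a_j)=g(L_j/v_j)$. By Lemma 3.3, this differs from $g(\tilde L_j/v_j)$ by at most $CN_j/\kappa$. Also $Eg(R)=F_{i,n}(\tau)+O(h)$, because $\{|R-1|>1/2\}$ is negligible. Using (4.1) again, we get
$$\frac1n\sum_{j>\kappa}v_j^dF_i(a_j)=\frac{F_{i,n}(\tau)}n\sum_{j=1}^nv_j^d+\frac1n\sum_{j>\kappa}1_{\mathcal C_j}v_j^d\big\{g(\tilde L_j/v_j)-Eg(R)\big\}+\mathcal O(e_n+\pi_n).$$
Together with (4.2) and Lemmas 4.3 and 3.6, this gives the expansion.

(III) The martingale sums $\Phi_1$ and $\Phi_2$ are $\mathcal O(n^{-1/2})$. So is $\Phi_3$, by Lemmas 3.5 and 4.3. The term $\Phi_4$ vanishes for $d=0$. For $d=1$, the intervals without a jump of $\sigma$ contribute $\mathcal O(h^{1/2})$ by [A1], and the others contribute $\mathcal O(n^{\epsilon-1}\lambda_n^\sigma)$. ∎

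### 4.2 Rate of convergence of the GRV and WGRV

The random level $\hat\tau_n$ is handled by monotonicity. For $0<\tau_-<\tau_+$,
$$\tau_-<\hat\tau_n\le\tau_+\iff\mathbb S_n^0(\tau_-)<\frac{\lfloor(1-\alpha)n\rfloor}n\le\mathbb S_n^0(\tau_+).\tag{4.3}$$
On this event,
$$\mathbb S_n^1(\tau_-)\le\frac{q_n\mathbb V_n}T\le\mathbb S_n^1(\tau_+),\qquad\mathbb S_n^2(\tau_-)\le\frac{\mathsf w_n\mathbb W_n}T\le\mathbb S_n^2(\tau_+).\tag{4.4}$$

**Theorem 4.5.** *Assume [A1]–[A3], and suppose that $\pi_n=O(n^{-\epsilon'})$ for some $\epsilon'>0$. Then for every $p>1$,*
$$\|\mathbb V_n-\Theta\|_p+\|\mathbb W_n-\Theta\|_p=O\Big(n^{-1/2}+\frac{m_n}n\big(\lambda_n+n^\epsilon\kappa\lambda_n^\sigma\big)\Big).$$
*If $q_n$ and $\mathsf w_n$ are replaced by $q(\alpha)$ and $\mathsf w(\alpha)$, the bound holds with an additional term $O(\kappa^{-1})$.*

*Proof.* Put $r_n=n^{-1/2}+\pi_n$. For $1\le x\le c/(4r_n)$, let $\tau_\pm=c_n\pm xr_n$. By Lemma 4.2, for large $n$ these levels lie in $[c/2,2c]$ and satisfy
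$$\pm\{F_{0,n}(\tau_\pm)-(1-\alpha)\}\ge xr_n/C,\qquad|F_{i,n}(\tau_\pm)-F_{i,n}(c_n)|\le Cxr_n .$$
Apply Lemma 4.4 and Markov's inequality at $\tau_\pm$. For every $p$, with probability at least $1-C_px^{-p}$, the event in (4.3) occurs and $|\mathbb S_n^1(\tau_\pm)-F_{1,n}(\tau_\pm)\bar\Theta|\le xr_n$. By (4.4), the variable
$$Q_n=\frac{|\mathbb V_n-\Theta|}{(1+\Theta)r_n}$$
satisfies $P[Q_n>Cx]\le C_px^{-p}$ in this range of $x$.

The upper end of the range grows at least like a power of $n$, and $Q_n\le Cn$ because of the factors $K_j$. Hence $Q_n=\mathcal O(1)$. Since $\Theta=\mathcal O(1)$, the bound for $\mathbb V_n$ follows. The proof for $\mathbb W_n$ is identical. The last claim follows from Lemma 4.2. ∎

Combining the theorem with Lemma 4.1 gives the rates announced in the Introduction.

**Corollary 4.6.** *Assume [A1] and [A2], and let $0\le\xi<1$ and $p>1$.*

*(a) Let $\lambda_n=\lambda_n^\sigma=n^\xi$, $3\gamma<1-\xi$ and $M_n=n^\gamma$. Then both estimators have $L^p$ error $O(n^{-1/2}+n^{\xi-1+3\gamma})$. In particular, the error is $O(n^{-1/2})$ if $\xi<1/2$ and $3\gamma\le1/2-\xi$.*

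*(b) Let $\sigma$ be continuous, $\lambda_n=O(n^\xi)$, and $M_n=\widehat M_n$ with $\gamma_1>\xi$. Then for any $\gamma\in(0,1/2]$,*
$$\|\mathbb V_n-\Theta\|_p+\|\mathbb W_n-\Theta\|_p=O\big(n^{-1/2}+\lambda_n/n\big).$$
*For $\gamma=1/2$, this also holds with the original constants $q(\alpha)$ and $\mathsf w(\alpha)$.*

Because the model may depend on $n$, these bounds are uniform over any class on which the constants in [A1] and [A2] are uniform.

## 5 Asymptotic mixed normality with a fixed cut-off ratio

In this section the filtered space, $w$, $b$ and $\sigma$ do not depend on $n$, while $J$ may. We replace [A1]–[A3] by the following conditions.

**[B1]** The process $\sigma$ has finitely many jumps, $\sigma_t$ and $\sigma_{t-}$ never vanish, and
$$\tilde\sigma_t=\sigma_0+\int_0^tb'_s\,ds+\int_0^t\sigma'_s\cdot d\mathbf w_s .$$
Here $b'$ and $\sigma'$ are càdlàg and adapted, and $\mathbf w$ is a finite-dimensional $\mathbb F$-Wiener process with first coordinate $w$.

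**[B2]** $\Lambda_n=o_P(\sqrt n)$.

**[B3]** $M_n=O_P(1)$ and $P[M_n\ge2\max_jv_j]\to1$.

The proofs use three reductions, each of which changes the variables concerned only with arbitrarily small probability for large $n$.

1. Freeze the coefficients at their left limits at a suitable stopping time, after which $b'$ and $\sigma'$ are set to zero. We may then assume that $b$, $b'$, $\sigma'$, $\sigma$, $1/\sigma$ and the number of jumps of $\sigma$ are bounded.
2. Choose integers $\lambda_n=o(\sqrt n)$ with $P[\Lambda_n>\lambda_n]\to0$, and stop $J$ after its $\lambda_n$-th nonzero increment.
3. Under [B3], replace $M_n$ by $(M_n\wedge C)\vee2\max_jv_j$ with $C$ large.

After these reductions, [A1]–[A3] hold with $m_n=\lambda_n^\sigma=1$. If $\gamma<1/2$ and $\epsilon$ is small, then $e_n+\pi_n=o(n^{-1/2})$.

**Lemma 5.1.** *Under [B1] and [B2], the cap $\widehat M_n$ satisfies [B3].*

*Proof.* Make the first two reductions. By Lemma 3.3, outside a negligible event, $\widehat M_n\ge1+2\sigma_t^2$ for every $t$ in a block free of jumps of $\sigma$. By right continuity, the supremum of these values of $\sigma_t^2$ tends to $\sup_{t<T}\sigma_t^2\ge\max_jv_j$. This gives the lower bound.

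By Lemma 3.2, each $\mathbb L(Y_I)$ is at most a constant times the mean of $\tilde Y_I$. Since $E_{k-1}\tilde Y_k\le C$, Burkholder's inequality bounds this mean by $C+\mathcal O(n^{-\gamma_1/2})$. Hence $\widehat M_n=O_P(1)$. ∎

Define
$$\eta_i(y)=f_i(y,c)-F_i(c)+cF_i'(c)\iota(y),\qquad\mathbb Z_n^i=n^{-1/2}\sum_{j=1}^nv_j^d\,\eta_i(W_j^2).$$

**Lemma 5.2.** *Assume [B1]–[B3] and $\gamma<1/2$. Uniformly for $x$ in compact sets,*
$$\sqrt n\big\{\mathbb S_n^i(c_n+x/\sqrt n)-F_{i,n}(c_n)\bar\Theta^d\big\}=\mathbb Z_n^i+xF_i'(c)\bar\Theta^d+o_P(1).$$

*Proof.* The left side is monotone in $x$, so it suffices to treat a fixed $x$. Apply Lemma 4.4 at $\tau=c_n+x/\sqrt n$. By Lemma 4.2, $\sqrt n\{F_{i,n}(\tau)-F_{i,n}(c_n)\}\to xF_i'(c)$.

(I) Lemmas 3.1, 3.3 and 3.4, together with (4.1), give $n^{-1}\sum_{j>\kappa}E|a_j-c|\to0$. Moreover $U_j-W_j=\mathcal O(h^{1/2})$. The function $f_i$ is continuous off $\{y=a\}$ and bounded for bounded $a$, and $P[W_j^2=c]=0$. Hence
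$$\frac1n\sum_{j>\kappa}E\big|f_i(U_j^2,a_j)-f_i(W_j^2,c)\big|^2\to0 .$$
Since $\sigma$ is bounded and càdlàg, also $n^{-1}\sum_kE|\bar u_k-v_k^d|^2\to0$. Orthogonality of martingale differences now yields $\sqrt n(\Phi_1+\Phi_2)=\mathbb Z_n^i+o_P(1)$.

(II) On $[s_j,t_j]$, write $(\tilde\sigma,b)$ as the frozen pair $\big(\sigma'_{s_j}\cdot(\mathbf w_t-\mathbf w_{s_j}),\,b_{s_j}\big)$ plus a remainder. By the Burkholder–Davis–Gundy inequality, the seminorm $[\,\cdot\,]_{j,4}$ of the remainder is at most $C\omega_j$, where
$$\omega_j=(\kappa h)^{1/2}+\Big\|\sup_{s_j\le t\le t_j}\big(|\sigma'_t-\sigma'_{s_j}|+|b_t-b_{s_j}|\big)\Big\|_4 .$$
The càdlàg property and bounded convergence give $n^{-1}\sum_j\omega_j\to0$. By linearity and Lemmas 3.5 and 4.3, the remainders contribute $o(n^{-1/2})$ to $\Phi_3$ in $L^2$.

At the frozen pair, $\beta_j$ vanishes. Indeed, $\varphi_s''$ is even and $\varphi_s'$ is odd, so its integrand changes sign when $\mathbf w$ is reflected after $t_{j-1}$.

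Similarly, $\Psi_j$ at the frozen pair changes sign when $\mathbf w$ is reflected after $s_j$, because $R_j$ and $A_j$ depend only on the $|W_k|$. It therefore has conditional mean zero given $\mathcal F_{s_j}$. By (3.4), it contributes $\mathcal O(h^{1/2}(\kappa/n)^{1/2})$. Thus $\Phi_3=o_P(n^{-1/2})$.

(III) The process $\sigma^2$ is the sum of a process with bounded total variation and a Brownian stochastic integral with bounded integrand. Each part has Riemann sum error $O_P(h)$, the second by orthogonality. Hence $\Phi_4=O_P(h)$. ∎

For $i=1,2$, put
$$\rho_i=\frac{F_i'(c)}{F_0'(c)},\qquad\mathsf A_i=\frac{E[\eta_i(Z^2)^2]}{F_i(c)^2},\qquad\mathsf B_i=\frac{\operatorname{Var}\big[f_i(Z^2,c)-\rho_i1_{\{Z^2\le c\}}\big]}{F_i(c)^2},$$
$$\Gamma_i=\mathsf A_i\Big(T\int_0^T\sigma_t^4\,dt-\Theta^2\Big)+\mathsf B_i\Theta^2.\tag{5.1}$$
Let $\zeta$ be a standard normal variable independent of $\mathcal F$, defined on an extension of the probability space. We write $\to^{d_s}$ for $\mathcal F$-stable convergence.

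**Theorem 5.3.** *Assume [B1]–[B3] and $\gamma<1/2$. Then*
$$\sqrt n(\mathbb V_n-\Theta)\to^{d_s}\Gamma_1^{1/2}\zeta,\qquad\sqrt n(\mathbb W_n-\Theta)\to^{d_s}\Gamma_2^{1/2}\zeta .$$
*Replacing $\Theta$ by $\mathbb V_n$ and $\int_0^T\sigma_t^4dt$ by $h\sum_jS_j^2$ in (5.1) gives consistent estimators of $\Gamma_1$ and $\Gamma_2$.*

*Proof.* The variables $\mathbb Z_n^i$ are tight. Lemma 5.2 with $i=0$ and (4.3) give
$$\sqrt n(\hat\tau_n-c_n)=-\mathbb Z_n^0/F_0'(c)+o_P(1).$$
By Lemma 5.2 and (4.4), the two normalized errors equal
$$\frac T{F_i(c)}\big(\mathbb Z_n^i-\rho_i\bar\Theta\,\mathbb Z_n^0\big)+o_P(1)\qquad(i=1,2).$$

We use the following case of Jacod's theorem [12, Theorem 2.2.15]. Let $\zeta_j^n$ be vector martingale differences for $(\mathcal F_{t_j})$, bounded by $Cn^{-1/2}$. Suppose that $\sum_{t_j\le t}E_{j-1}[(\zeta_j^n)^{\otimes2}]$ converges in probability, for each $t$, to a continuous process $\Sigma_t$. Suppose also that $E_{j-1}[\zeta_j^n\Delta_jN]=0$ when $N$ is $w$ or a bounded martingale orthogonal to $w$. Then $\sum_j\zeta_j^n$ converges stably to a conditionally centered Gaussian vector with covariance $\Sigma_T$.

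Take $\zeta_j^n=n^{-1/2}(v_j\eta_i(W_j^2),\eta_0(W_j^2))$. The orthogonality condition holds for $w$ by evenness, and for the other martingales by Itô's representation of a function of $W_j$. The covariances converge as Riemann sums. Since $\bar\Theta$ is $\mathcal F$-measurable, the normalized error converges stably to a centered mixed normal law with variance
$$\frac T{F_i(c)^2}\int_0^TE_Z\Big[\big\{(\sigma_t^2-\bar\Theta)\eta_i(Z^2)+\bar\Theta(\eta_i-\rho_i\eta_0)(Z^2)\big\}^2\Big]dt,$$
where $E_Z$ integrates over $Z$ only. The cross term vanishes because $\int_0^T(\sigma_t^2-\bar\Theta)\,dt=0$. The function $\iota$ cancels in $\eta_i-\rho_i\eta_0$. So the variance is $\Gamma_i$.

Finally, after the reductions the $S_j$ are bounded, and $S_j=v_ja_j/\tau$ on $\mathcal G_j$. By (4.1) and step (I) of Lemma 5.2, $h\sum_jS_j^2\to\int_0^T\sigma_t^4dt$ in probability. ∎

**Remark 5.4.** We have $\rho_1=c$, so $\mathsf B_1=\operatorname{Var}[Z^2\wedge c]/q(\alpha)^2$. This is about $3.19$ for $\alpha=0.2$ and $2.28$ for $\alpha=0.05$. As $\alpha\downarrow0$, both $cF_i'(c)$ and $\rho_i^2\alpha$ tend to zero, so $\mathsf A_i$ and $\mathsf B_i$ tend to 2. Thus $\Gamma_i$ tends to the efficient variance $2T\int_0^T\sigma_t^4dt$.

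## 6 Constant volatility and lower bounds

For $0\le\lambda\le n$, let $\mathcal P_n(\lambda)$ be the class of models with $X_0=0$, $b=0$, constant $\sigma^2=v\in[1,2]$, and an adapted $J$ satisfying $\Lambda_n\le\lambda$. We take $\mathcal F_0$ to carry a sequence of independent uniform variables.

The arguments below adapt standard ones. They are the contamination bound of robust statistics (see Chen et al. [5]), Bahadur's treatment of superefficiency [2], and the need for bounded influence on shrinking neighborhoods (Rieder [16]).

**Lemma 6.1.** *Let $Q$ be a law on $\mathbb R$ within total variation distance $\delta\le1$ of $N(0,v)$. There is a model in $\mathcal P_n(\lambda)$ with $\sigma^2=v$ in which the law of $(h^{-1/2}\Delta_jX)_{j\le n}$ is within total variation distance $P[\mathrm{Bin}(n,\delta)>\lambda]$ of $Q^{\otimes n}$.*

*Proof.* Use the $j$-th uniform variable to couple $v^{1/2}W_j$ maximally with a variable $G_j$ of law $Q$. Let $J$ jump by $h^{1/2}(G_j-v^{1/2}W_j)$ at $t_j$, and stop it after $\lfloor\lambda\rfloor$ nonzero jumps. The normalized increments equal the $G_j$ unless more than $\lambda$ couplings fail. ∎

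**Theorem 6.2.** *Let $\widehat\Theta_n$ be any sequence of estimators.*

*(a) For all $n$ and $\lambda$,*
$$\sup_{\mathcal P_n(\lambda)}P\Big[|\widehat\Theta_n-\Theta|\ge\frac T4\max\Big\{\frac1{\sqrt n},\frac\lambda n\Big\}\Big]\ge\frac38 .$$

*(b) Let $\epsilon>0$. There are no laws $\mu_v$ such that, for every $v\in[1,2]$, the error $\sqrt n(\widehat\Theta_n-\Theta)$ converges in law to $\mu_v$ along every sequence of models in $\mathcal P_n(\epsilon\sqrt n)$ with $\sigma^2=v$.*

*(c) Suppose that $\widehat\Theta_n$ is efficient, in the sense that $\sqrt n(\widehat\Theta_n-\sum_j|\Delta_jX|^2)\to0$ in probability when $v=1$ and $J=0$. Then there are $\lambda_n=o(\sqrt n)$ and models in $\mathcal P_n(\lambda_n)$ with $v=1$ along which $\sqrt n(\widehat\Theta_n-\Theta)\to\infty$ in probability.*

*Proof.* For $v\ge1$ and $\delta>0$, Pinsker's inequality bounds the total variation distance between $N(0,v)^{\otimes m}$ and $N(0,v+\delta)^{\otimes m}$ by $\delta\sqrt m/2$.

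(a) Let $\delta=\frac12\max\{n^{-1/2},\lambda/n\}$. We find a model with $v=1$ whose data law is within distance $1/4$ of that of the jump-free model with $v=1+\delta$. If $\lambda\le\sqrt n$, take $J=0$. Otherwise apply Lemma 6.1 with $Q=N(0,1+\delta)$, and note that $P[\mathrm{Bin}(n,\delta/2)>\lambda]\le1/4$. The two values of $\Theta$ differ by $T\delta$, so the two error probabilities sum to at least $3/4$.

(b) Suppose that such laws exist, with characteristic functions $\hat\mu_v$. Fix $u\in\mathbb R$, and let $\psi_n(v)=E\exp\{\mathrm iu\sqrt n(\widehat\Theta_n-Tv)\}$ in the jump-free model with $\sigma^2=v$. Then $\psi_n(v)\to\hat\mu_v(u)$.

By Lemma 6.1 and Chebyshev's inequality, a model in $\mathcal P_n(\epsilon\sqrt n)$ with $\sigma^2=v$ reproduces the jump-free data law for $v+\epsilon/\sqrt n$ up to distance $o(1)$. Therefore
$$e^{\mathrm iuT\epsilon}\psi_n(v+\epsilon/\sqrt n)\to\hat\mu_v(u).$$
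Integrate both limits over $v\in[1,2]$. The shift changes the integral of $\psi_n$ by $O(n^{-1/2})$, so
$$(e^{\mathrm iuT\epsilon}-1)\int_1^2\hat\mu_v(u)\,dv=0 .$$
Both factors are nonzero for small $u\ne0$, a contradiction.

(c) For $m\ge2$, let $Q_{n,m}$ be the mixture that gives weight $1/(m\sqrt n)$ to the law of $Z$ conditioned on $|Z|>m$, and the remaining weight to $N(0,1)$. Its density with respect to $N(0,1)$ is $1+g_m/\sqrt n$, with $g_m$ bounded and centered. For fixed $m$, the likelihood ratio of the $n$-fold product is bounded in $L^2$. Hence the assumed convergence in probability also holds under $Q_{n,m}^{\otimes n}$.

Under this law, $\sqrt n(\sum_j|\Delta_jX|^2-T)$ has mean at least $T(m-1/m)$ and variance tending to $2T^2$. By Chebyshev's inequality,
$$\limsup_{n\to\infty}Q_{n,m}^{\otimes n}\big[\sqrt n(\widehat\Theta_n-T)\le Tm/2\big]\le Cm^{-2}.$$
Choose $m(n)\to\infty$ so slowly that $\sqrt n(\widehat\Theta_n-T)\to\infty$ in $Q_{n,m(n)}^{\otimes n}$-probability. Apply Lemma 6.1 with $\lambda_n=(n/m(n))^{1/2}$. By Markov's inequality, the distance in that lemma is at most $m(n)^{-1/2}\to0$. ∎

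Part (a) shows that the rate in Corollary 4.6(b) is minimax. Part (b) shows that [B2] cannot be relaxed to $\Lambda_n\le\epsilon\sqrt n$. Part (c) shows that an efficient estimator cannot satisfy Theorem 5.3 under [B2] alone.

## 7 Concluding remarks

With a backward, capped spot estimator, a fixed cut-off ratio loses nothing in rate and tolerates as many jumps, in order, as any method can. The price is a constant factor in the asymptotic variance, which tends to one as $\alpha\downarrow0$.

Our proofs use the adaptedness of the local estimator, so they do not cover the two-sided windows of [11]. Theorem 5.3 also asks for more structure on $\sigma$ than the moving-threshold theorem of [11]. The factor $n^\epsilon\kappa$ attached to the jumps of $\sigma$ in Theorem 4.5 is not claimed to be sharp.

The lower bounds use jumps that depend on $w$, which the model of [11] allows. For jumps independent of $w$ and constant $\sigma$, the results of Comminges et al. [7] give a logarithmic gain when $\lambda_n\gg\sqrt n$. We leave open whether that gain persists under stochastic volatility.
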